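# Sample-optimal stabilizer learning requires unbounded coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown $n$-qubit stabilizer state can be identified from $n+O(1)$ copies if all of them are measured together. Chang, Caro, Larocca and West, who proved this, asked whether the leading coefficient can still be one when only a fixed number $k$ of copies is measured at a time. We show that it cannot. Suppose a learner makes arbitrary, adaptively chosen measurements on at most $k$ fresh copies, and keeps only classical information between measurements. Once $n$ exceeds a fixed polynomial in $k$, it needs $(1+\Omega(k^{-16}))n$ copies, and with fewer its success probability is at most $2^{-\Omega(n/k^{16})}$. In this model, reaching $n+O(1)$ copies therefore requires joint measurements on $n^{\Omega(1)}$ of them. The proof uses Fourier analysis on quadratic forms to show that each completed measurement costs a constant factor in a suitable norm, and that these losses accumulate.

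## I. Introduction

Stabilizer states are a standard test case for how the cost of quantum learning depends on the available measurements. Aaronson and Gottesman [2] learned them from $O(n)$ copies with a collective measurement, and Montanaro [3] achieved the same order with Bell measurements on pairs of copies. Non-adaptive single-copy measurements need $\Omega(n^2)$ copies [4], and the non-adaptive tradeoff with quantum memory is known [5]. Bittel, Eisert, Gong, Mele and Schatzki [6] then showed that adaptive single-copy measurements already achieve $O(n)$. Up to constant factors, classical feedback can thus replace coherence between copies.

The leading constant is known only for collective measurements (Table I). Chang, Caro, Larocca and West [1] proved that $n+\log_2(1/\delta)+O(1)$ copies are necessary and sufficient at failure probability $\delta<1/8$, and Hayashi and Lu [7] determined the critical curve. The algorithm of Ref. [1] acts on all of its copies at once. Its authors identify this as its main limitation, and ask whether coefficient one is attainable with a fixed number of copies per measurement. To our knowledge, no lower bound beyond the collective one was known for adaptive learners, even with single-copy measurements.

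| Copies per measurement | Sufficient | Necessary |
|---|---|---|
| Unrestricted | $n+O(1)$ [1] | $n-O(1)$ [1] |
| $1$, adaptive | $4n+o(n)$ [6] | $(1+\Omega(1))n$, this work |
| Fixed $k\ge2$, adaptive | $2n+O(1)$ [3, 1] | $(1+\Omega(k^{-16}))n$, this work |

*Table I. Number of copies at fixed failure probability, for large $n$.*

We answer the question in the negative. A **$k$-copy protocol** performs a sequence of POVMs, each on a *block* of at most $k$ fresh copies. Each POVM, and the size of its block, may depend on all earlier outcomes. No quantum system is kept between blocks. Ancillae within a block, classical memory and computation are unlimited. Our main result is:

**Theorem 1.** *There are absolute constants $c,c'>0$ with the following property. Let $k\ge1$, $n\ge(2k)^{c'}$ and $\varepsilon_k=ck^{-16}$. A $k$-copy protocol that uses at most $(1+\varepsilon_k)n$ copies identifies a uniformly random $n$-qubit stabilizer state with probability at most $2^{-\varepsilon_kn}$.*

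The same bound then holds for the worst-case success probability. Choi states of $n$-qubit Cliffords make up at least $2/9$ of all $2n$-qubit stabilizer states, by the counts recalled in Ref. [1]. We therefore also obtain:

**Corollary 1.** *Fix $k$ and a failure probability $\delta<1$. For large $n$, a $k$-copy protocol that learns an $n$-qubit Clifford unitary from copies of its Choi state needs more than $2(1+\varepsilon_k)n$ of them.*

We start from the Fourier description of phase states in Ref. [1]. Tracking the rank of a frequency as copies arrive resembles Zhandry's recording method [12], and comparison with maximally mixed inputs is standard for adaptive protocols [11]. The one substantial result we import is the hypercontractive inequality of Ellis, Kindler and Lifshitz [8], which grew out of Ref. [9]. We prepare for it by a peeling argument in the spirit of density-restoring partitions [10].

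## II. Lower bound

This section proves Theorem 1 from three estimates. The first is proved in Section III, and all lemmas are proved in the appendices. Logarithms are to base two. The letter $C$ denotes a quantity depending only on $k$ and bounded by $2^{\mathrm{poly}(k)}$, which may change from line to line.

### A. Proof overview

Suppose that $u$ copies have been used. We show that (i) a $k$-copy protocol estimates the state with fidelity well below $2^{u-n}$, that (ii) its blocks are therefore less informative than they would need to be, and that (iii) the information gathered earlier cannot make up the difference.

#### 1. Fourier rank

Let $V=\mathbb F_2^n$, and let $\mathcal Q=\mathcal Q(V)$ be the additive group of Boolean functions $q(x)=\sum_{i\le j}q_{ij}x_ix_j$. Put
$$|\phi_q\rangle=2^{-n/2}\sum_x(-1)^{q(x)}|x\rangle .$$
A random Clifford maps $\phi_q$ to a uniformly random stabilizer state, and a fixed Clifford can be absorbed into a protocol. It is therefore enough to prove our bounds for $\phi_q$ with $q$ uniform.

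The characters $\chi_h(q)=(-1)^{\sum_{i\le j}q_{ij}h_{ij}}$ are indexed by symmetric binary matrices $h$, viewed as bilinear forms on $V^*$. For $x\in V$ and linear forms $\ell,m\in V^*$,
$$\chi_{xx^T}(q)=(-1)^{q(x)},\qquad \chi_h(\ell m)=(-1)^{\ell^Thm}.$$
All functions on $\mathcal Q$ are real, and norms refer to the uniform probability measure, with $\|\cdot\|$ the $L^2$ norm. We write $f^{(r)}$ for the part of the Fourier expansion on matrices of rank $r$, and similarly $f^{(\le r)}$ and $f^{(>r)}$. We say that $f$ has *rank at most $r$* if $f=f^{(\le r)}$, and *pure rank $r$* if $f=f^{(r)}$. Rank is subadditive under products.

By fixing its randomness, taking real parts and refining outcomes, we may assume that a protocol uses real rank-one POVMs $\{|\psi\rangle\langle\psi|\}$. We write sums over outcomes, to be read as integrals if necessary. An outcome on $b$ copies has amplitude
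$$\psi(q)=\langle\psi|\phi_q^{\otimes b}\rangle=2^{-nb/2}\sum_{X\in\mathbb F_2^{n\times b}}\psi_X\,\chi_{XX^T}(q),$$
which has rank at most $b$. Completeness of the POVM gives, with $X$ uniform,
$$\sum_\psi\hat\psi(h)\hat\psi(h')=\mathbf 1_{h=h'}\Pr[XX^T=h].\tag{1}$$
Hence every function $v$ satisfies
$$\sum_\psi\|(v\psi)^{(\le\rho)}\|^2=\sum_e\hat v(e)^2\Pr[\operatorname{rank}(e+XX^T)\le\rho].\tag{2}$$
The ranks add whenever the columns of $X$ are independent modulo the column space $\operatorname{col}e$. So if $v$ has pure rank $r$,
$$\sum_\psi\|(v\psi)^{(<r+b)}\|^2\le2^{r+b-n}\|v\|^2.\tag{3}$$

The amplitude $p_y$ of a transcript $y$ is the product of the amplitudes of its blocks. If $y$ uses $u$ copies, then $p_y$ has rank at most $u$. For $G\subseteq\mathcal Q$, the probability of seeing $y$ and having $q\in G$ is $\|1_Gp_y\|^2$.

We control such probabilities with the operator $Af(q)=\mathbb E_{\ell,m}f(q+\ell m)$. Its eigenvalue on $\chi_h$ is $2^{-\operatorname{rank}h}$, so $2^\rho A$ dominates the projector onto rank at most $\rho$. Thus, for $p$ of rank at most $\rho$,
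$$\|1_Gp\|^2\le2^\rho\,\|1_GA1_G\|_{\rm op}\,\|p\|^2.\tag{4}$$

#### 2. A deficit in fidelity

**Lemma 1.** *Let $\varphi$ be a real vector of norm at most one, and put $\lambda(q)=2^{n/2}\langle\varphi|\phi_q\rangle$. If $p$ has rank at most $\rho$, then $\|\lambda p\|\le3\cdot2^{\rho/2}\|p\|$.*

In particular, any estimate made from $u$ copies has mean fidelity at most $9\cdot2^{u-n}$. The central step of our proof is an exponential improvement of this bound for $k$-copy protocols.

**Theorem 2.** *Let $\Delta\ge1$ be an integer with $13k\Delta\le u\le n-\Delta$, and put $\gamma=\frac1{24}(4k+50)^{-13}$. If a $k$-copy protocol uses at most $u$ copies of a uniformly random $\phi_q$ and outputs a description of a state $\sigma$, then*
$$\mathbb E\langle\phi_q|\sigma|\phi_q\rangle\le C\,2^{u-n-\gamma\Delta}.$$

#### 3. From one copy to a block

For a real unit vector $\Psi$ on $b\le k$ copies, define
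$$F_j(q)=\big\|(\langle\phi_q|^{\otimes j}\otimes I)\Psi\big\|^2 .$$
Here $F_1$ is the fidelity with the first marginal of $\Psi$, while $F_b$ is the likelihood of the outcome $\Psi$, up to its POVM weight. Together with Eq. (4), the next lemma transfers a deficit in $F_1$ to $F_b$, even when $\Psi$ is entangled.

**Lemma 2.** *For $1\le j\le b$ and $R\ge1$, the set $G=\{q:F_j(q)\ge2^{-n/3},\ F_{j-1}(q)\le RF_j(q)\}$ satisfies $\|1_GA1_G\|_{\rm op}\le CR\,2^{-n}$.*

#### 4. The number of remaining candidates

Put $S(d)=nd-d^2/2$. The last estimate shows that somewhat fewer than $n-d$ copies cannot narrow the state down to $2^{S(d)}$ candidates.

**Lemma 3.** *Let $n$ be sufficiently large and let $0\le d\le n/20$ be an integer. If $|G|\le2^{S(d)}$, then $\|1_GA1_G\|_{\rm op}\le n^{O(1)}2^{d-n}$.*

### B. Copy accounting

We now prove Theorem 1. Set
$$\Delta=\Big\lfloor\frac n{60k}\Big\rfloor,\qquad \tau=\frac{\gamma\Delta}{4k},\qquad \kappa=\Big\lfloor\frac{\gamma\Delta^2}{16kn}\Big\rfloor .$$
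For $n\ge(2k)^{c'}$ with $c'$ large, we have $\tau\ge\kappa=\Omega(n/k^{16})$. Consider a learner that uses at most $n+\kappa$ copies. By adding dummy blocks, assume that it uses exactly this many.

Let $T_0=n-3\Delta$ and $T_1=n-\Delta$. Let $u_0$ be the first block boundary at or after $T_0$, and $u_1$ the last one at or before $T_1$. Both are stopping times, since a block's size is chosen before it is measured. The blocks between them are the *middle blocks*. There are at least $2\Delta/k-2\ge\Delta/k$ of them.

**The middle blocks.** Call a middle block of size $b$ ending at $u$ *good* if its normalised outcome satisfies
$$2^{nb}F_b(q)\le2^{bu-\gamma\Delta/4}.\tag{5}$$
Fix $u\in[T_0,T_1]$. Run the learner for at most $u$ copies and, if a block ends at $u$, output the first marginal of its outcome. By Theorem 2 and Markov's inequality, the probability that such a block exists and has $F_1>2^{u-n-\gamma\Delta/2}$ is at most $C2^{-\gamma\Delta/2}$.

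Next apply Lemma 2 with $R=2^{n-u-\tau}$, and Eq. (4), to each transcript ending at $u$. Except with total probability $C2^{-\tau}$, every $2\le j\le b$ satisfies
$$F_j<2^{-n/3}\qquad\text{or}\qquad F_j<2^{u-n+\tau}F_{j-1}.$$
The $F_j$ are nonincreasing in $j$, so outside these events
$$F_b\le\max\{2^{-n/3},\,2^{-b(n-u)-\gamma\Delta/4}\}.$$
This implies Eq. (5), because $4k\Delta\le n/3$. By a union bound over $u$, all middle blocks are good except with probability $Cn2^{-\tau}$.

The left side of Eq. (5) is the likelihood ratio of the outcome against a maximally mixed input. Also $bu=\frac12(u^2-(u-b)^2)+\frac12b^2$. Hence a good middle transcript has likelihood ratio at most $2^L$, where
$$L=S(3\Delta)-S(\Delta)-\frac{\gamma\Delta^2}{4k}+O(kn).$$

**The final blocks.** At most $w=\Delta+\kappa+k$ copies remain. The states $\phi_q^{\otimes w}$ lie in the span of the vectors $\sum_{X:XX^T=h}|X\rangle$. The number of symmetric matrices of rank at most $w$ is at most
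$$4\cdot2^{w(n-w)}2^{w(w+1)/2}\le2^{S(\Delta)+\kappa n+O(kn)}.$$
This dimension bounds $\sum_q\Pr[\text{output }q\mid q]$ for any measurement on these copies.

**The initial blocks.** Fix a transcript $y$ up to $u_0$. Let $s_y(q)$ be the probability that, continuing from $y$ on input $\phi_q$, all middle blocks are good and the output is correct. The last two bounds give
$$\sum_qs_y(q)\le2^{S(3\Delta)-3\kappa n+O(kn)}\le2^{S(3\Delta)-2\kappa n}.$$
So $G_y=\{q:s_y(q)\ge2^{-\kappa}\}$ has at most $2^{S(3\Delta-\kappa)}$ elements. Since $u_0\le n-3\Delta+k$, Lemma 3 and Eq. (4) yield
$$\|1_{G_y}p_y\|^2\le n^{O(1)}2^{k-\kappa}\|p_y\|^2 .$$
Summing over $y$, the success probability is at most
$$Cn2^{-\tau}+n^{O(1)}2^{k-\kappa}+2^{-\kappa}.$$
For $c'$ large this is at most $2^{-\kappa/2}$, which proves Theorem 1. ∎

## III. The fidelity bound

We prove Theorem 2 by working backwards through the protocol. In this section $k$ and $\Delta$ are fixed, $D=k+12$, and the number of qubits may vary.

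### A. Value functions

Take a $k$-copy protocol on $n\ge u+\Delta$ qubits that uses exactly $u$ copies, and on transcript $y$ outputs a real vector $\varphi_y$ of norm at most one. Its *value function*, of *length* $u$, is
$$g(q)=2^{6(n-u)}\sum_yp_y(q)^2\,\langle\varphi_y|\phi_q\rangle^{12}.$$
This is a normalised sixth moment of the fidelity.

A Bell measurement can reveal an entire stabilizer, so we must also follow $g$ on small subsets of $\mathcal Q$. For a subspace $U\le V$ of dimension $a$, identify $\mathcal Q(V/U)$ with the forms invariant under translation by $U$. A coset $N=q_0+\mathcal Q(V/U)$ is a *restriction of order $a$*. We write $\mu(N)$ for its density in $\mathcal Q$.

We regard $f|_N$ as a function on $\mathcal Q(V/U)$. Its rank decomposition does not depend on the choice of $q_0$. A character $\chi_h$ restricts to $\pm\chi_{\bar h}$, where $\bar h=h|_{U^\perp}$ has rank between $\operatorname{rank}h-2a$ and $\operatorname{rank}h$.

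**Lemma 4.** *Let $g$ be a value function of length $u$ on $n$ qubits.*

*(a) If $p$ has rank at most $D$ and $r\le12$, then $\|gp\|\le C\|p\|$ and $\|g^{(r)}p\|\le C\|p\|$.*

*(b) $\|g^{(>12)}\|\le C2^{-\Delta/4}$.*

*(c) If $N$ has order $a\le n-u-\Delta$, then $2^{-6a}g|_N$ is a value function of length $u$.*

So, however long the protocol is, only thirteen Fourier ranks matter.

### B. The cost of one measurement

Call a symmetric matrix *alternating* if its diagonal vanishes. Let $\omega(e)=2/3$ for alternating $e$ and $\omega(e)=1$ otherwise, and set $\|w\|_\omega^2=\sum_e\omega(e)\hat w(e)^2$.

**Lemma 5.** *Let $\{\psi\}$ be a real rank-one POVM on $b$ copies, with $1\le b\le k$. Let $v$ and the functions $w_\psi$ have pure rank $r\le12$. Suppose that $\sum_e\hat v(e)^2/\omega(e)\le1$, and that $\|w_\psi p\|\le C\|p\|$ for all $p$ of rank at most $D$. Then*
$$\Big|\sum_\psi\mathbb E[v\,w_\psi\,\psi^2]\Big|\le0.872\cdot2^{6b}\sup_\psi\|w_\psi\|_\omega+C2^{-n/2}.$$

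The constant is below one because only terms in which a certain random symmetric matrix is invertible survive. A collective measurement pays this price once, whereas a $k$-copy protocol pays it in every block.

The other Fourier ranks cannot be dismissed just because their $L^2$ norms are small, since $\psi^2$ may be concentrated on restrictions. The next lemma splits an amplitude into pieces for which this problem is controlled.

**Lemma 6.** *Let $f_1,f_2$ have norm at most one and pure ranks $\rho_1,\rho_2\le D$. Suppose that $\|gp\|\le\|p\|$ for all $p$ of rank at most $D$, and let $1\le K\le2^n$. There are restrictions $N_j$, of orders $a_j$ and densities $\mu_j$, and functions $f_{ij}$ on $N_j$ of pure rank $\rho_i-2a_j$ (zero if this is negative), such that*
$$\Big|\mathbb E[gf_1f_2]-\sum_j\mu_j\mathbb E_{N_j}[gf_{1j}f_{2j}]\Big|\le CK^{-1/2},$$
*and, for $i=1,2$,*
$$\sum_j\mu_j\|f_{ij}\|^2\le1,\qquad\sum_j\mu_j\|f_{ij}\|_4^2\le CK^{2D}.$$

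We also need two counting bounds. Suppose that $H=e+h$ and that the ranks add. Then $\operatorname{col}e$ and $\operatorname{col}h$ are orthogonal complements for the nondegenerate form $H^{-1}$ on $\operatorname{col}H$, so either subspace determines the decomposition. There are thus at most $4\cdot2^{r\sigma}$ decompositions with ranks $r$ and $\sigma$.

Second, a rank-$r$ form on $U^\perp$ has $2^{ra}$ extensions to $V^*$ of the same rank, one for each lift of its column space. By Cauchy–Schwarz, for $w$ and $f$ of pure ranks $r$ and $\sigma$,
$$\|(wf)^{(r+\sigma)}\|\le2\cdot2^{r\sigma/2}\|w\|\|f\|,\qquad\|(w|_N)^{(r)}\|\le2^{ra/2}\|w\|.\tag{6}$$

### C. Accumulating the losses

Let $\alpha_r(u)$ and $\beta_r(u)$ be the suprema of $\|g^{(r)}\|_\omega$ and $\|g^{(>r)}\|$ over all value functions of length $u$. Both are at most $C$ by Lemma 4(a). We claim that for $r\le12$, $u\ge k$ and $1\le K\le2^\Delta$,
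$$\alpha_r(u)\le\max_{1\le b\le k}\Big[0.95\,\alpha_r(u-b)+CK^{2D}\beta_r(u-b)\Big]+CK^{-1/2}.\tag{7}$$

If the first block has size $b$, then $g=2^{-6b}\sum_\psi\psi^2g_\psi$, where each $g_\psi$ is a value function of length $u-b$. Abbreviate $\alpha=\alpha_r(u-b)$ and $\beta=\beta_r(u-b)$. By duality, it suffices to bound $\langle v,g\rangle$ for $v$ as in Lemma 5. Split
$$g_\psi=w_\psi+\tilde g_\psi,\qquad w_\psi=g_\psi^{(r)}.$$
By Lemma 5, the $w_\psi$ contribute at most $0.872\,\alpha+C2^{-n/2}$.

The rest is $2^{-6b}\sum_\psi\mathbb E[\tilde g_\psi\cdot\psi\cdot v\psi]$. By Eq. (3) and Lemma 4(a), replacing $\psi$ and $v\psi$ by $\psi^{(b)}$ and $(v\psi)^{(b+r)}$ costs at most $C2^{-n/2}$. Apply Lemma 6 to $\tilde g_\psi/C$ and these two functions, divided by $\|\psi\|$ and $\|v\psi\|$ respectively. The scale factors satisfy $\sum_\psi\|\psi\|\|v\psi\|\le1$.

A piece of order $a$ has pure ranks $b-2a$ and $b-2a+r$. Only $a\le b/2$ matters, so Lemma 4(c) applies to $g_\psi$. We treat the components of $\tilde g_\psi|_N$ in three groups.

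- Ranks below $r$ contribute nothing, by subadditivity.
- Ranks above $r$ agree with those of $g_\psi|_N$, and have norm at most $2^{6a}\beta$. By Hölder's inequality they contribute at most $CK^{2D}\beta$ in total.
- The component of rank $r$ vanishes if $a=0$. If $a\ge1$, its norm is at most $(2^{6a}+2^{ra/2})\sqrt{3/2}\,\alpha$, by Lemma 4(c) and Eq. (6).

By Eq. (6) again, the last group contributes at most
$$\max_{1\le a\le b/2}\ 2^{-6b}\cdot2\cdot2^{6(b-2a)}\cdot2\cdot2^{6a}\sqrt{3/2}\,\alpha\le0.077\,\alpha .$$
Adding the contributions proves Eq. (7).

Now suppose that $\beta_r(u)\le C2^{-\eta\Delta}$ for all $u\ge u_*$, where $\eta\le1$. Take $K=2^{\eta\Delta/(2D+1)}$ and apply Eq. (7) $\Delta$ times. For $u\ge u_*+k\Delta$ this gives
$$\alpha_r(u)\le C\,(0.95)^\Delta+C2^{-\eta\Delta/(4D+2)}\le C2^{-\eta\Delta/(4D+2)}.$$
The same bound then holds for $\beta_{r-1}\le\beta_r+2\alpha_r$.

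Lemma 4(b) starts this induction at $r=12$, with $\eta=1/4$ and $u_*=0$. After thirteen steps we find $\|g\|\le C2^{-6\gamma\Delta}$ for every value function of length at least $13k\Delta$.

To deduce Theorem 2, pad the protocol to exactly $u$ copies. Replace $\sigma$ by an eigenvector of its real part, drawn with probability equal to its eigenvalue. This preserves the mean fidelity, and the randomness can be absorbed by refining the last POVM. By Jensen's inequality, the mean fidelity is at most $2^{u-n}(\mathbb Eg)^{1/6}\le C2^{u-n-\gamma\Delta}$. ∎

## IV. Discussion

Adaptivity recovers the linear scaling of collective stabilizer learning [6], but Theorem 1 shows that no fixed block size recovers the optimal coefficient. Large joint measurements, as used in Ref. [1], are therefore necessary when measurements are linked only by classical information.

The constant $c$ given by our proof is very small, and we have not optimised the exponent $16$. Equation (7) suggests that each block boundary costs a constant number of copies, which would give an excess of order $n/k$. We have not proved this, nor determined the optimal coefficient for any fixed $k$.

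Two restrictions of the model matter. The proof factors the transcript amplitude across blocks, so it does not cover learners that carry quantum memory from one measurement to the next. Likewise, Corollary 1 concerns Choi states, and not general query algorithms.

## Appendix A: Properties of value functions

Write $f_\zeta(q)=f(q+\zeta)$. Translation preserves norms and ranks, and $A$ is an average of translations. Lagrange interpolation at the eigenvalues $1,2^{-1},\dots,2^{-3D}$ of $A$ therefore gives, for each $r\le3D$, a signed measure $\nu_r$ on $\mathcal Q$ of total variation at most $C$ such that
$$\int\chi_h(\zeta)\,d\nu_r(\zeta)=\mathbf 1_{\operatorname{rank}h=r}\qquad\text{whenever }\operatorname{rank}h\le3D.\tag{8}$$

**Proof of Lemma 1.** Multiplication by $\lambda$ sends the frequency $h$ to $H=h+xx^T$ with coefficient $\varphi_x$. If $x\notin\operatorname{col}h$, choose $\ell\in\ker h$ with $\ell(x)=1$. Then $H\ell=x$. So $x$ always lies in $\operatorname{col}h$ or in $\operatorname{col}H$.

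For each $H$ there are at most $2^{\rho+1}$ terms with $x\in\operatorname{col}H$. By Cauchy–Schwarz these form an operator of norm at most $2^{(\rho+1)/2}$. For each $h$ there are at most $2^\rho$ other terms, and the same argument bounds their adjoint by $2^{\rho/2}$. ∎

**Proof of Lemma 4.** Write $g=\sum_yp_y^2\Phi_y$ with $\Phi_y=2^{-6u}\lambda_y^{12}$, where $\lambda_y$ is as in Lemma 1. Note that $\sum_yp_y^2=1$ pointwise.

(a) Jensen's inequality and twelve applications of Lemma 1 give
$$\|gp\|^2\le\sum_y\|\Phi_yp_yp\|^2\le C\sum_y\|p_yp\|^2=C\|p\|^2 .$$
To bound $g^{(r)}p$, it suffices to pair it with a unit vector $p'$ of rank at most $2D$. As $pp'$ has rank at most $3D$, Eq. (8) gives
$$\langle g^{(r)}p,p'\rangle=\int\langle g_\zeta p,p'\rangle\,d\nu_r(\zeta)\le C\|p\|.$$

(b) Let $v=v^{(>12)}$ be a unit vector. Since $\Phi_yp_y$ has rank at most $u+12$,
$$\langle v,g\rangle=\sum_y\langle vp_y,\Phi_yp_y\rangle\le C\Big(\sum_y\|(vp_y)^{(\le u+12)}\|^2\Big)^{1/2}.$$
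The whole protocol is a rank-one POVM on $u$ copies. By Eq. (2), it suffices to prove
$$\Pr[\operatorname{rank}(e+XX^T)\le u+12]\le C2^{-\Delta/2}$$
for each $e$ of rank $r>12$. If $r\le\Delta/2$, the probability is at most $2^{r+u-n}\le2^{-\Delta/2}$, as in Eq. (3).

Otherwise, fix $\xi\ne0$. The vector $X^T\xi$ vanishes with probability $2^{-u}$. Given any nonzero value of it, $XX^T\xi$ is uniform on an affine hyperplane. Hence
$$\mathbb E|\ker(e+XX^T)|\le3+2^{n-r-u}.$$
Markov's inequality bounds the required probability by $2^{12}(3\cdot2^{-\Delta}+2^{-r})$.

(c) There is a real isometry $J$ from $n-a$ qubits with $\phi_{q_0+q'}=J\phi_{q'}$ for all $q'\in\mathcal Q(V/U)$. Pull the POVMs back along $J$, and replace $\varphi_y$ by $J^T\varphi_y$. The normalisation changes by $2^{6a}$. ∎

## Appendix B: The loss in a single block

**Proof of Lemma 5.** For functions $\theta_1,\theta_2$ of a symmetric matrix, define
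$$\Sigma(\theta_1,\theta_2)=\sum_\psi\sum_{e+h=e'+h'}\hat v(e)\hat\psi(h)\hat w_\psi(e')\hat\psi(h')\,\theta_1(e+h)\,\theta_2(e+h').$$
We must bound $\Sigma(1,1)$. Exchanging $h$ and $h'$ shows that $\Sigma$ is symmetric in its arguments.

Let $\theta$ be the indicator of rank $r+b$. For $\theta_2(H)=\chi_H(\zeta)$, Eq. (3) gives
$$|\Sigma(1-\theta,\theta_2)|=\Big|\sum_\psi\big\langle(v_\zeta\psi)^{(<r+b)},\,w_\psi\psi_\zeta\big\rangle\Big|\le C2^{-n/2}.$$
Taking $\zeta=0$ bounds $\Sigma(1,1-\theta)$, by symmetry. Integrating against $\nu_{r+b}$ bounds $\Sigma(1-\theta,\theta)$. Therefore
$$|\Sigma(1,1)-\Sigma(\theta,\theta)|\le C2^{-n/2}.$$

Apply Cauchy–Schwarz over $(\psi,e',h')$ with weights $\omega(e')$, and use Eq. (1) to remove the cross terms in $h$. This yields
$$|\Sigma(\theta,\theta)|^2\le\sup_\psi\|w_\psi\|_\omega^2\ \sum_{e,h}\frac{\hat v(e)^2}{\omega(e)}\Pr[XX^T=h]\ \sum_{h'}\frac{\omega(e)}{\omega(e')}.\tag{9}$$
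Here $H=e+h$ has rank $r+b$. The inner sum runs over decompositions $H=e'+h'$ with ranks $r$ and $b$ for which $e+h'$ also has rank $r+b$. We show that this sum is at most $0.76\cdot2^{12b}$, which suffices because $\sqrt{0.76}<0.872$.

Write $h=XX^T$, and take a basis of $\operatorname{col}H$ consisting of a basis of $\operatorname{col}e$ and the columns of $X$. In it, $H=\operatorname{diag}(E,I_b)$ with $E$ invertible. The subspace $\operatorname{col}h'$ determines the decomposition and is complementary to $\operatorname{col}e$. It is therefore the graph of a matrix $Y\in\mathbb F_2^{r\times b}$. If $r<12$, the inner sum is at most $\frac32 2^{rb}\le\frac34 2^{12b}$.

Let $r=12$. The graph must be nondegenerate for $H^{-1}$, so $I+Y^TE^{-1}Y$ is invertible. Equivalently, $E+YY^T$ is invertible. Write this matrix as $M+zz^T$, where $z$ is the last column of $Y$.

If $M$ is not alternating, at most half of all $z$ make it invertible. Indeed, for invertible $M$ we need the nonzero linear function $z^TM^{-1}z$ to vanish. For singular $M$ we need $z$ to pair nontrivially with a fixed nonzero kernel vector.

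If $b\ge2$, then $M$ is alternating for a $2^{-12}$ fraction of all $Y$. So, unless $b=1$ and $e$ is alternating, the inner sum is at most
$$\tfrac32\big(\tfrac12+2^{-12}\big)2^{12b}<0.76\cdot2^{12b}.$$
In the remaining case, $e'=e+xx^T+x'x'^T$ is alternating only when $x'=x$. The sum is then at most $\frac23 2^{12}+1<0.76\cdot2^{12}$. ∎

## Appendix C: Splitting an amplitude along restrictions

We use the following case of Theorem 1.5 of Ref. [8]. Let $f$ be a function of $M\in\mathbb F_2^{n\times n}$ whose Fourier support consists of matrices of rank at most $d$. Suppose that $f^2$ has mean at most $B$ on every nonempty set obtained by prescribing $M$ on one subspace and $M^T$ on another, of total dimension at most $d$. Then $\|f\|_4^4\le2^{O(d^2)}B\|f\|^2$.

Pulling back along $M\mapsto(x\mapsto x^TMx)$ turns $\chi_h$ into $(-1)^{\operatorname{tr}hM}$, and so preserves rank. If $U$ is the sum of the two subspaces, each set above is a union of cosets of $\{M:MU=M^TU=0\}$. This group maps onto $\mathcal Q(V/U)$. Consequently, for $f$ on $\mathcal Q$ of rank at most $D$,
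$$\|f\|_4\le C\max_{\operatorname{ord}N\le D}\|f|_N\|.\tag{10}$$

**Lemma 7.** *Let $N$ have order $a$, with $1\le a\le D$.*

*(a) If $f$ has rank at most $\rho\le D$, then $\|(f|_N)^{(>\rho-2a)}\|\le C\max_{N'\supsetneq N}\|f|_{N'}\|$, where $N'$ ranges over restrictions.*

*(b) If $z$ has pure rank $\sigma\le D$ on $N$, its extension by zero $1_Nz$ has rank at most $\sigma+2a$. All but a $C2^{-n}$ fraction of its squared norm lies at rank $\sigma+2a$.*

*Proof.* Translate so that $N=\mathcal Q(V/U)$. Let $\bar h$ be a form of rank $\sigma$ on $U^\perp$, with kernel $Z$. Every extension $h$ satisfies $hZ\subseteq U$. Moreover,
$$\operatorname{rank}h=\dim h(U^\perp)+\dim(U\cap\operatorname{col}h)\ge\sigma+2\dim hZ.\tag{11}$$

(a) If $\rho-2a<\sigma\le\rho$, then every extension in the Fourier support of $f$ has $hZ\ne U$. Möbius inversion on the subspaces of $U$ gives coefficients $c_{U'}$, with $|c_{U'}|\le2^{a^2}$, such that
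$$\sum_{U'\subsetneq U}c_{U'}\mathbf 1_{hZ\subseteq U'}=1\qquad\text{whenever }hZ\ne U.$$
The condition $hZ\subseteq U'$ says that $h'=h|_{U'^\perp}$ has $Z$ in its kernel. Thus, with $N'=\mathcal Q(V/U')$,
$$\widehat{f|_N}(\bar h)=\sum_{U'\subsetneq U}c_{U'}\sum_{h'}\widehat{f|_{N'}}(h'),$$
where $h'$ extends $\bar h$ and has $Z$ in its kernel. There are at most $2^{(\sigma+a)^2}$ such $h'$, and each determines $\bar h$. Cauchy–Schwarz proves (a).

(b) Extension by zero spreads each coefficient equally over all extensions of $\bar h$. For a uniform extension, $h|_Z$ is a uniform linear map $Z\to U$. It is onto except with probability at most $2^{2a+\sigma-n}$. Now use Eq. (11). ∎

**Proof of Lemma 6.** We may assume that $K$ exceeds a suitable $C$, since otherwise the empty family works.

We describe a procedure for a nonzero pair $F=(f_1,f_2)$ of rank at most $\rho$, starting with $\rho=D$. Put
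$$|F|_N^2=\sum_{i,\sigma}\big\|f_i^{(\sigma)}|_N\big\|^2,$$
and let $t$ be the value of $\|F\|$ when the procedure starts. As long as some restriction of order $1\le a\le D$ has $|F|_N\ge K^at$, choose one of least order and set
$$z=(F|_N)^{(\le\rho-2a)},\qquad F'=F-1_Nz .$$
Set the pair $z$ aside and continue with $F'$, which still has rank at most $\rho$. By orthogonality,
$$\|f_i\|^2=\|f_i'\|^2+\mu(N)\|z_i\|^2.\tag{12}$$

By minimality and $\|F\|\le t$, every restriction $N'\supsetneq N$ has $|F|_{N'}\le|F|_N/K$. Apply Lemma 7(a) to each $f_i^{(\sigma)}$. It shows that $f_i^{(\sigma)}|_N$ has pure rank $\sigma-2a$, up to an error $C|F|_N/K$. It follows that $\|z\|\ge|F|_N/2$, and that
$$\big\|f_i^{(\sigma)}|_N-z_i^{(\sigma-2a)}\big\|\le\frac CK\|z\|,\qquad\|F'|_N\|\le\frac CK\|z\|.\tag{13}$$
In particular $2a\le\rho$. The decrease in Eq. (12), summed over $i$, is bounded below, so the procedure terminates.

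Each step nearly preserves two further quantities. First, expanding the square and using Eq. (13) and Lemma 7(b) gives
$$\Big|\|f_i^{(\sigma)}\|^2-\|f_i'^{(\sigma)}\|^2-\mu(N)\|z_i^{(\sigma-2a)}\|^2\Big|\le\frac CK\mu(N)\|z\|^2.\tag{14}$$
Second, the cross term $\mathbb E[g\,1_Nz_1f_2']$ is at most $\|g1_Nz_1\|\|1_Nf_2'\|$ in absolute value, and similarly with the indices exchanged. By the hypothesis on $g$ and Eq. (13),
$$\Big|\mathbb E[gf_1f_2]-\mathbb E[gf_1'f_2']-\mu(N)\mathbb E_N[gz_1z_2]\Big|\le\frac CK\mu(N)\|z\|^2.\tag{15}$$

Now run the procedure recursively on each $z$, on its restriction $N$, with $\rho-2a$ in place of $\rho$. By Lemma 7(b), the hypothesis on $g$ is inherited for functions of rank at most $\rho-2a$. The recursion has depth at most $D/2$. At each depth the total squared norm, weighted by density in $\mathcal Q$, is at most two. The errors in Eqs. (14) and (15) therefore sum to at most $C/K$.

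Each call of the procedure leaves a remainder on a restriction $N_j$. Let $f_{ij}$ be the component of rank $\rho_i-2a_j$ of its $i$th entry. By Eq. (14), the other components have total weighted squared norm at most $C/K$. By Cauchy–Schwarz and the hypothesis on $g$, discarding them changes the bilinear sum by at most $CK^{-1/2}$. This proves the first assertion.

The $L^2$ bound follows from Eq. (12). Finally, the stopping rule and Eq. (10) give $\|f_{ij}\|_4\le CK^Dt_j$, where $t_j$ is the initial norm in call $j$. Since $\sum_j\mu_jt_j^2\le D+2$, the $L^4$ bound follows. ∎

## Appendix D: Two expansion estimates

Join $q$ to $q+\ell m$ whenever $\ell$ and $m$ are linearly independent, and call $P=\operatorname{span}\{\ell,m\}$ the *plane* of this edge. Then $A$ is $2\cdot4^{-n}$ times the adjacency matrix of this graph, plus an operator of norm at most $3\cdot2^{-n}$.

**Proof of Lemma 2.** We must bound the adjacency matrix on $G$ by $CR\,2^n$. We split it into parts, and bound each by the geometric mean of its largest row and column sums.

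The vectors $\phi_{q+\xi}$, for $\xi\in V^*$, form an orthonormal basis. Put
$$z_q(\xi_1,\dots,\xi_j)=(\langle\phi_{q+\xi_1}|\otimes\dots\otimes\langle\phi_{q+\xi_j}|\otimes I)\Psi .$$
Let $\theta=4^{-j-5}$. Call a nonzero subspace of $V^*$ *heavy at $q$* if the tuples spanning it have total squared norm at least $\theta F_j(q)$. Call $\xi$ *strong at $q$* if $\|z_q(0,\dots,0,\xi)\|^2\ge F_j(q)/4$. At each $q\in G$ there are at most $B=2^{n/3}/\theta$ heavy subspaces and at most $4R$ strong forms.

An edge has type 0 at $q$ if its plane contains no heavy subspace. It has type 1 if the plane contains exactly one, and that one is a line. Otherwise it has type 2. The numbers of edges of these types at $q$ are at most $4^n$, $CB2^n$ and $CB^2$ respectively.

Edges of types $(1,2)$ or $(2,2)$ at their two endpoints thus contribute norm at most $C\sqrt{B^32^n}+CB^2\le C2^n$.

For any other edge $\{q,q'\}$, the sets $\{\phi_{q+\xi}\}_{\xi\in P}$ and $\{\phi_{q'+\xi}\}_{\xi\in P}$ are orthonormal bases of one four-dimensional space, with all overlaps $\pm1/2$. Let $\Psi_P$ be the projection of $\Psi$ onto this space in each of the first $j$ factors. Its squared norm is at least $F_j(q)$ and at least $F_j(q')$.

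Suppose the edge has type 0 at $q$. Then $\Psi_P$ is within $2\sqrt\theta\|\eta\|$ of $\phi_q^{\otimes j}\otimes\eta$, where $\eta=z_q(0,\dots,0)$. Every $z_{q'}$ with arguments in $P$ is then $\pm2^{-j}\eta$, up to relative error $1/16$. So all of $P$ is strong at $q'$, which leaves $O(R^2)$ such edges there. These edges contribute norm $O(\sqrt{4^nR^2})=O(R2^n)$.

Finally suppose the type is $(1,1)$, with heavy lines spanned by $\xi$ and $\xi'$. Let $\Pi$ project onto $\operatorname{span}\{\phi_q,\phi_{q+\xi}\}$, and $\Pi'$ onto $\operatorname{span}\{\phi_{q'},\phi_{q'+\xi'}\}$. Then
$$\big\|\Psi_P-((\Pi\Pi')^{\otimes j}\otimes I)\Psi_P\big\|\le4\sqrt\theta\,\|\Psi_P\|.$$
A $2\times2$ matrix with entries $\pm1/2$ has singular values $(2^{-1/2},2^{-1/2})$ or $(1,0)$. The inequality excludes the first case for the overlap matrix of these two pairs.

In the second case, $\Pi\Pi'$ projects onto one of the vectors $(\phi_q\pm\phi_{q+\xi})/\sqrt2$. So $z_q(0,\dots,0)$ and $z_q(0,\dots,0,\xi)$ both equal the same vector up to sign and a relative error of at most $1/10$. Hence $\xi$ is strong at $q$, and likewise $\xi'$ at $q'$. Each vertex therefore has $O(R2^n)$ such edges. ∎

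**Proof of Lemma 3.** We first reduce to counting edges. In this paragraph inner products use counting measure. Suppose that $\langle1_{G'},A1_{G'}\rangle\le B|G'|$ for all $G'\subseteq G$. A unit vector $f$ with entries $f_1\ge f_2\ge\dots\ge0$ on $G$ is a nonnegative combination of indicators of initial segments. Since $A$ is positive semidefinite,
$$\langle f,Af\rangle^{1/2}\le\sqrt B\sum_if_i(\sqrt i-\sqrt{i-1})\le\sqrt{B(1+\ln|G|)} .$$
The entries of $A$ are nonnegative, so such vectors attain the norm. It therefore suffices to show that every $G$ with $|G|\le2^{S(d)}$ spans at most $n^{O(1)}2^{n+d}|G|$ edges.

A *star* of direction $\ell\ne0$ is a coset of $\{(\ell+\epsilon)m:m\in V^*\}$, where $\epsilon\in\mathbb F_2$. Each point lies in two stars of each direction. Since $\ell m=(\ell+m+1)\ell$, each edge lies in a star of each of the three directions in its plane.

*Stars with many points of $G$.* Fix an integer $s$ with $n/2-1\le s\le n$, and consider only the stars containing between $2^s$ and $2^{s+1}$ points of $G$. Let $\deg q$ be the number of them through $q$, and let $I=\sum_{q\in G}\deg q$. Put
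$$s'=s-\lceil\log(16n)\rceil,\qquad a=n-s',\qquad j=d+a.$$
For large $n$ we have $j\le n$ and
$$\sum_{i=0}^{j-1}(s'-i)\ge S(d)+a\big(n-2d-\tfrac32a\big)>\log|G|.\tag{16}$$

Draw $x_1,\dots,x_j\in V$ independently and uniformly. Two points of $G$ are in the same *$i$-class* if their difference is invariant under translation by $x_1,\dots,x_i$. Let $n_i(q)$ be the size of the $i$-class of $q$. Call $q$ *$i$-stable* if $n_i(q)/n_{i+1}(q)\le2^{s'-i}$. By Eq. (16), every $q$ is $i$-stable for some $i<j$. The $i$-stable points in one $i$-class fill at most $2^{s'-i}$ of its $(i+1)$-classes.

Say that a star of direction $\ell$ has *index $i$* if $\ell(x_1)=\dots=\ell(x_i)=0$ and $\ell(x_{i+1})=1$. This has probability $2^{-i-1}$. Such a star meets at most $2^i$ of the $i$-classes, as the class is determined by $m(x_1),\dots,m(x_i)$. It meets each $(i+1)$-class at most once, because a function that vanishes on $\{\ell=\epsilon\}$ and is invariant under translation by $x_{i+1}$ vanishes everywhere. So the star contains at most $2^{s'}$ points that are $i$-stable.

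For each $i<j$, give weight $2^{i+1}$ to every incidence between a star of index $i$ and an $i$-stable point. There are at most $I2^{-s}$ stars, so the expected total weight is at most $I2^{-s}j2^{s'}\le I/16$.

Conversely, the number of stars of index $i$ through $q$ has mean $2^{-i-1}\deg q$. Its variance is at most twice its mean, since distinct directions give pairwise independent events. If $\deg q\ge2^{j+5}$, Chebyshev's inequality shows that, with probability at least $1/2$, all $j$ of these counts are at least half their means. Then $q$ receives weight at least $\frac12\deg q$. Hence
$$\frac14\sum_{\deg q\ge2^{j+5}}\deg q\le\frac I{16},$$
which gives $I\le2^{j+6}|G|$. These stars contain at most $2^{s+1}I\le n^{O(1)}2^{n+d}|G|$ edges of $G$. We sum this bound over $s$.

*The remaining edges.* All stars through such an edge contain fewer than $2^{n/2}$ points of $G$. So at any vertex, at most $2^{n/2+1}$ of these edges have a given nonzero form in their plane.

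Suppose there are more than $2^n|G|$ of them. Then they contain a subgraph of minimum degree at least $2^n$. From a fixed vertex of this subgraph, build walks of length $j=\lfloor n/8\rfloor$ whose planes are linearly independent. At each step at most $2^{2j+n/2+1}\le2^{n-1}$ edges are forbidden, so there are at least $2^{(n-1)j}$ walks.

The displacement $\sum_i\ell_im_i$ determines the span of the $2j$ forms, as the row space of its polar bilinear form. Each endpoint thus arises from at most $2^{4j^2}$ walks. For large $n$ this gives
$$\log|G|\ge j(n-1-4j)>n^2/20\ge S(d),$$
a contradiction. ∎
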